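# Doubly robust estimation with outcomes truncated by death in trials with arbitrarily many arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When death truncates the outcome of a multi-arm trial, survivor average causal effects can be estimated by fitting a survival model and an outcome model in each arm. Tong et al. (2024) proved that, with fixed numbers of arms and regressors, one correct model gives asymptotic normality and two give efficiency. We remove the restriction on the number of arms. We consider effects defined by dose distributions, a class that contains theirs, and logistic and linear working models with $d$ regressors. If $d\le n^{1/2-\epsilon}$, our estimator is root-$n$ consistent and asymptotically normal when either model is correct, whatever the number $J$ of arms. There may be more arms than participants, or a continuum of doses, and no smoothness in the dose is assumed. We also determine the minimax rate under polynomial growth of $d$ and $J$. It is $n^{-1/2}$ when $Jd$ is polynomially smaller than $n$, and $n^{-1/2}+d/n$, up to a factor $n^{o(1)}$, when $Jd$ is polynomially larger.

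*Keywords:* Dose ranging; Double robustness; Many treatments; Minimax rate; Principal stratification; Survivor average causal effect.

## 1 Introduction

An outcome such as body weight or quality of life is undefined for a participant who dies before it is measured. Because treatment can affect who dies, the survivors of different arms are not comparable. Principal stratification (Frangakis and Rubin, 2002) restores comparability by conditioning on potential survival, and leads to the survivor average causal effect (SACE).

For two arms, Ding and Lu (2017) developed weighting under principal ignorability, and Jiang et al. (2022) obtained efficient and multiply robust estimators. Wang et al. (2017) and Luo et al. (2023) studied ordered multi-arm trials under other assumptions. Our starting point is Theorem 2 of Tong et al. (2024), which establishes double robustness and local efficiency for a fixed number of arms and fixed parametric working models. Later work treats heterogeneous effects (Zhang et al., 2026) and violations of principal ignorability (Chen et al., 2026).

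These results do not cover a trial that spreads its participants over many doses. With $J$ arms and $d$ regressors, each working model has $Jd$ coefficients. For models fitted arm by arm, the product-rate condition of debiased machine learning (Chernozhukov et al., 2018) asks that both be correct and that $Jd=o(\sqrt n)$. When $Jd>n$, the arms are too small to determine the fits at all. Outside principal stratification, Su et al. (2023) allow a correct logistic model with nearly $n^{2/3}$ coefficients, and Kramer et al. (2026) handle many treatments through sparsity. Table 1 compares the closest results.

**Table 1.** Root-$n$ inference with parametric working models.

| | Jiang et al. (2022) | Su et al. (2023) | Tong et al. (2024) | This article |
|---|---|---|---|---|
| *Estimand* | Principal effects | Average effect | SACE | SACE |
| *Number of arms* | 2 | 2 | Fixed | Arbitrary |
| *Regressors* | Fixed | $n^{2/3-\epsilon}$ | Fixed | $n^{-\epsilon}\max(\sqrt n,\,n/J)$ |
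| *Either model may fail* | Yes | No | Yes | Yes |
| *Limit shown for all estimators* | No | No | No | Yes |

In this article we show that monotonicity of survival, which is already assumed for identification, also removes the restriction on the number of arms. Each participant's survival probability has total variation at most one across all doses. Pooling neighboring arms therefore creates little bias under either working model, even if the outcome regression changes arbitrarily from one dose to the next. The pools must be narrow, so we correct the fitting error within them to order $\log n$. A lower bound shows that the resulting rate cannot be improved by a power of $n$.

Several tools are borrowed. Our correction is a higher-order influence function expansion (Robins et al., 2008). Its indexing by rooted trees, with order counted by the nodes that have at most one child, follows Bonhomme et al. (2026). Corrections of growing order appear in Liu et al. (2017) and Chang and Kuchibhotla (2026), and evaluation on independent blocks in Koltchinskii and Li (2023). Under monotonicity, survival is a current status observation of a threshold dose, a setting in which smooth functionals are known to be root-$n$ estimable (Huang and Wellner, 1995). Our contributions are the doubly robust bound on the pooling bias, variance bounds that are uniform in the number of arms, and the matching lower bound.

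Section 2 defines the estimands. Section 3 gives the estimator and its properties, Section 4 gives the lower bounds, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Notation, causal estimands, and assumptions

We observe $n$ independent and identically distributed units. Each has covariates $\mathbf X$, a dose $Z\in\mathbb R$, a survival indicator $S=S(Z)$ and, if $S=1$, an outcome $Y=Y(Z)$. Products such as $SY$ are zero when $S=0$. The dose is drawn from a known distribution $\pi$, independently of $\mathbf X$ and the potential outcomes, which we take to be jointly measurable in the dose. The number of support points of $\pi$ is $J\in\{2,3,\ldots,\infty\}$. The principal stratum $G$ is the path $z\mapsto S(z)$. Write
$$p_z(\mathbf X)=\Pr\{S(z)=1\mid\mathbf X\},\qquad m_z(\mathbf X)=E\{Y(z)\mid S(z)=1,\mathbf X\}.$$
The two structural assumptions are those of Tong et al. (2024).

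**Assumption 1** (*Monotonicity*). $S(z)$ is nondecreasing in $z$.

**Assumption 2** (*Principal ignorability*). For every $z$, $E\{Y(z)\mid G,\mathbf X\}=m_z(\mathbf X)$ on the event $S(z)=1$.

We fix a version of $p_z$ that is nondecreasing in $z$.

Let $Q$ be a chosen distribution of three doses $A_0<A_1\le A$, drawn independently of the unit. We allow $A_0=-\infty$, with $S(-\infty)=0$. The estimand is
$$\mu=\mu(Q)=E\{Y(A)\mid S(A_0)=0,\ S(A_1)=1\},$$
and $e_Q$ denotes the probability of the conditioning event. A SACE is the difference of two such means with the same law of $(A_0,A_1)$. Random doses of this kind are stochastic interventions (Díaz and van der Laan, 2012).

Let $q_1$ and $q_0$ be the densities, with respect to $\pi\otimes\pi$, of $(A_1,A)$ and of $(A_0,A)$ restricted to $A_0>-\infty$. Put $q=q_1-q_0$.

**Example 1.** For arms $1,\ldots,J$, the point mass $(A_0,A_1,A)=(J-g,J-g+1,z)$, with dose $0$ read as $-\infty$, gives the estimand $\mu_g(z)$ of Tong et al. (2024).

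**Example 2.** Let $\pi$ be uniform on an even number of arms or on an interval. Let $A_0=-\infty$, and draw $A_1$ and $A$ independently and uniformly from the lower and upper halves of the doses. Then $\mu$ is the mean outcome under an upper-range dose among those who would survive a lower-range dose, and $q_1\le4$ for every $J$. Merging each half into a single arm does not estimate $\mu$. The merged outcome regression is $\int p_zm_z\,d\pi/\int p_z\,d\pi$, whereas $\mu$ involves the unweighted average of $m_z$.

Let $B=b(\mathbf X)\in\mathbb R^d$ be a vector of regressors that includes the constant, and let $\sigma(t)=1/(1+e^{-t})$. The working models are
$$\mathcal M_p:\ p_z(\mathbf X)=\sigma(\alpha_z^\top B)\ \text{ for all }z,\qquad\qquad\mathcal M_m:\ m_z(\mathbf X)=\gamma_z^\top B\ \text{ for all }z.$$
Every dose has its own coefficients. Write $\|\xi\|_\nu=(E|\xi|^\nu)^{1/\nu}$ and $\|\xi\|_{\psi_2}=\sup_{\nu\ge1}\nu^{-1/2}\|\xi\|_\nu$.

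**Assumption 3** (*Regularity*). The matrix $\Sigma=E(BB^\top)$ is invertible. For a constant $\kappa\ge1$ and all $z$ and $v$:

- (a) $\|v^\top B\|_{\psi_2}\le\kappa\|v^\top B\|_2$;
- (b) $E\{p_z(1-p_z)BB^\top\}\succeq\Sigma/\kappa$;
- (c) $\|S(z)Y(z)\|_{\psi_2}\le\kappa$ and $\|m_z(\mathbf X)\|_{\psi_2}\le\kappa$;
- (d) $q_0,q_1\le\kappa$ and $e_Q\ge1/\kappa$.

Part (b) holds if the survival probabilities are bounded away from 0 and 1. Nothing is assumed about the fitted probabilities or their limits. Let $\mathcal P_\kappa$ be the set of laws that satisfy Assumptions 1–3 and at least one of $\mathcal M_p$ and $\mathcal M_m$. Everything except $\kappa$ may depend on $n$.

## 3 Identification and estimation

### 3.1 Identification and the efficient influence function

Define
$$w_z(\mathbf X)=\frac{\int q(a,z)p_a(\mathbf X)\,\pi(da)}{p_z(\mathbf X)},\qquad M_a(\mathbf X)=\int q(a,z)\{m_z(\mathbf X)-\mu\}\,\pi(dz),$$
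with $0/0=0$.

**Proposition 1.** *Under Assumptions 1–3, $\mu=\theta/e_Q$, where*
$$\theta=\iint q(a,z)E(p_am_z)\,\pi(da)\pi(dz),\qquad e_Q=\iint q(a,z)E(p_a)\,\pi(da)\pi(dz).$$
*When the observed-data law is restricted only by randomization, the efficient influence function is*
$$\Psi^{\rm eff}=e_Q^{-1}\Big\{w_ZS(Y-m_Z)+M_Z(S-p_Z)+\int M_ap_a\,\pi(da)\Big\}.$$

In Example 1 this is Theorem 1 of Tong et al. (2024). Since $e_Q$ is the value of $\theta$ for the outcome $Y\equiv1$, it suffices to construct an estimator of $\theta$.

### 3.2 Pooling neighboring arms

Let $F$ be the distribution function of $\pi$. Give each unit the rank $U=F(Z-)+\xi\,\pi(\{Z\})$, where $\xi$ is an independent uniform variable. Then $U$ is uniform and $Z=F^{-1}(U)$. From now on we index $p$, $m$ and $q$ by ranks.

Choose $h\le1/2$ and divide the ranks into intervals $I_j$ of lengths $\ell_j\in[h,2h]$. Call the partition *pure* if every interval lies within one arm. A pure partition exists when every arm has probability at least $h$. Put
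$$W_j=\mathbf 1(U\in I_j)/\ell_j,\qquad \bar q_j(u)=\ell_j^{-1}\int_{I_j}q(a,u)\,da,\qquad Y_j=\bar q_j(U)Y.$$

Fix a pair $(j,k)$, which we usually omit from the notation. Pool $j$ supplies the stratum and pool $k$ supplies the outcome. For $\beta=(\beta_1,\beta_2,\beta_3)\in\mathbb R^{3d}$, write $t=\mathbf B\beta=(B^\top\beta_1,B^\top\beta_2,B^\top\beta_3)$ and define
$$\begin{aligned}
\mathbf s(\beta)&=\big(W_jB\{S-\sigma(t_1)\},\ \ W_kB\{S-\sigma(t_2)\},\ \ W_kSB(Y_j-t_3)\big),\\
\phi(\beta)&=W_kS\,\frac{\sigma(t_1)}{\sigma(t_2)}\,(Y_j-t_3)+W_jSt_3,\\
\chi(\beta)&=(1-W_j)\,\sigma(t_1)\,t_3 .
\end{aligned}$$
Here $\mathbf s$ stacks two logistic scores and a least squares score, and $\phi+\chi$ is the usual doubly robust score for two arms. By randomization, $E\chi(\beta)=0$ for every $\beta$.

Let $\tilde\beta$ solve $E\mathbf s(\beta)=0$, and put $\Theta_{jk}=E\phi(\tilde\beta)$. We will show that $\sum_{j,k}\ell_j\ell_k\Theta_{jk}$ is within $h^{1-o(1)}$ of $\theta$ under either working model. Root-$n$ inference thus calls for $h\ll n^{-1/2}$. At that width the plug-in bias, whose usual order is $d/(nh)$, must be removed.

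### 3.3 Doubly robust and locally efficient estimator

Let $K=\lceil\log n\rceil$. Assume $n=3KN$ for an integer $N$; otherwise discard fewer than $3K$ units. Split the sample into three equal folds, with empirical means $\mathbb P^{(1)},\mathbb P^{(2)},\mathbb P^{(3)}$. For each pair $(j,k)$, proceed as follows.

1. Solve $\mathbb P^{(1)}\mathbf s(\hat\beta)=0$.
2. Compute $\hat\Omega=\{-\mathbb P^{(2)}\nabla\mathbf s(\hat\beta)\}^{-1}$. Put $f(x)=x+\hat\Omega\,\mathbf s(\hat\beta+x)$, so that $\tilde\beta-\hat\beta$ is a fixed point of the population mean of $f$. Define the $c$-linear maps $f_c=\nabla^cf(0)/c!$ and $\phi_c=\nabla^c\phi(\hat\beta)/c!$.
3. Divide the third fold into $K$ blocks of $N$ units.
4. Take a rooted tree $\tau$ with ordered children and $|\tau|\le K$ nodes, and assign distinct blocks to its nodes. A non-root node with $c$ children applies its block average of $f_c$ to the outputs of its children. The root does the same with $\phi_c$. Let $\hat T_{jk}(\tau)$ be the root's output, averaged over all assignments.

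Let $\hat\theta$ be the average, over the three cyclic orderings of the folds, of
$$\sum_{j,k}\ell_j\ell_k\Big\{\mathbb P^{(3)}\chi_{jk}(\hat\beta)+\sum_{|\tau|\le K}\hat T_{jk}(\tau)\Big\}.\tag{1}$$
Let $\hat e$ be the same statistic for $Y\equiv1$, and set $\hat\mu=\hat\theta/\hat e$. If a required fit or inverse does not exist, set $\hat\mu=0$.

The one-node tree gives the cross-fitted doubly robust estimator, and larger trees correct it. The sums can be accumulated recursively over the $2^K\le2n$ subsets of blocks, without listing trees.

To describe the limit, put $H(\beta)=-E\nabla\mathbf s(\beta)$, $\Gamma(\beta)=E\nabla\phi(\beta)$ and
$$\Phi=\sum_{j,k}\ell_j\ell_k\,\big(\phi+\chi+\Gamma^\top H^{-1}\mathbf s\big)_{jk}(\tilde\beta).\tag{2}$$
Let $\Phi^1$ be its counterpart for $Y\equiv1$, and let $\Psi$ be $(\Phi-\mu\Phi^1)/e_Q$ minus its mean. Finally, put
$$\eta=\frac{(d+\log n)\log n}{nh}.$$

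**Theorem 1** (*Expansion uniform in the number of arms*). *There are $\eta_0,C_0>0$, depending only on $\kappa$, with the following property. Let $b_h=0$ for a pure partition, and $b_h=h\exp\{C_0\sqrt{\log(1/h)}\}$ otherwise. Along any sequence of designs, estimands and laws in $\mathcal P_\kappa$ with $\eta\le\eta_0$ and $b_h\to0$,*
$$\hat\mu-\mu=\mathbb P_n\Psi+O_p\big(\eta^{3/8}n^{-1/2}+b_h\big),\qquad E\Psi^4\le C_0 .$$

The number of arms does not appear in the remainder.

Efficiency involves one more quantity. Let $M(a,u)=q(a,u)\{m_u(\mathbf X)-\mu\}$, let $\bar M_{jk}$ be its average over $I_j\times I_k$, and put
$$\omega_h^2=\sum_{j,k}\iint_{I_j\times I_k}\|M(a,u)-\bar M_{jk}\|_2^2\,da\,du .$$

**Theorem 2** (*Double robustness and local efficiency*). *Consider laws in $\mathcal P_\kappa$, so that at least one working model is correct. Suppose that either*

- *(i) $J\le\infty$ is arbitrary, $d\le n^{1/2-\epsilon}$ for a fixed $\epsilon\in(0,1/2)$, and $h=n^{-(1+\epsilon)/2}$; or*
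- *(ii) $h=\min_z\pi(\{z\})$, the partition is pure, and $(d+\log n)\log n=o(nh)$.*

*Then $\hat\mu-\mu=\mathbb P_n\Psi+o_p(n^{-1/2})$. If $E\Psi^2$ is bounded away from zero, then $\sqrt n(\hat\mu-\mu)/\|\Psi\|_2$ converges in distribution to $N(0,1)$.*

*If both models are correct and $\omega_h\to0$, then $\|\Psi-\Psi^{\rm eff}\|_2\to0$. The condition $\omega_h\to0$ is automatic in case (ii). It is also automatic in case (i) when $\pi$, $Q$ and the law do not change with $n$.*

For a fixed law with a continuous dose, efficiency therefore requires only measurability of $z\mapsto\gamma_z$. With $J$ and $d$ fixed and $Q$ as in Example 1, case (ii) gives the conclusions of Theorem 2 of Tong et al. (2024) for the logistic and linear models used in their analyses. SACEs are handled by subtracting two expansions.

### 3.4 Variance estimation

Obtain $\hat\Phi$ from (2) by substituting $\hat\beta$, $\hat\Omega$ and $\mathbb P^{(2)}\nabla\phi(\hat\beta)$ for $\tilde\beta$, $H^{-1}$ and $\Gamma$. Let $\hat V$ be the third-fold sample variance of $(\hat\Phi-\hat\mu\hat\Phi^1)/\hat e$, averaged over the three orderings.

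**Proposition 2.** *In both cases of Theorem 2, $\hat V-E\Psi^2\to0$ in probability.*

When $E\Psi^2$ is bounded away from zero, the Wald interval is thus valid without knowing which model is correct.

## 4 Limits of estimation with many arms

The exponent $1/2$ in Theorem 2(i) cannot be raised.

**Theorem 3** (*Minimax lower bound*). *Consider Example 2, and let $\kappa$ exceed a universal constant. Fix $\epsilon\in(0,1/2)$. If $n^\epsilon\le d\le n$ and $Jd\ge n^{1+\epsilon}$, then*
$$\liminf_{n\to\infty}\ \inf_{\check\mu}\ \sup_{P\in\mathcal P_\kappa}P\Big(|\check\mu-\mu|\ge n^{-2\epsilon}\,\frac dn\Big)\ge\frac12 ,$$
*where the infimum is over all estimators.*

**Corollary 1.** *In this setting, let $d\asymp n^x$ with $0\le x<1$, and $J\asymp n^y$ with $0\le y\le\infty$, where $y=\infty$ means a continuous dose. The minimax rate in probability over $\mathcal P_\kappa$ is*
$$\begin{cases}n^{-1/2},& x<1/2\ \text{ or }\ x+y<1,\\[2pt] n^{-(1-x)+o(1)},& x\ge1/2\ \text{ and }\ x+y>1.\end{cases}$$

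For $x>1/2$, the rate jumps when the number of coefficients passes the sample size. Adding further arms does not change its exponent.

The ordering of all arms is essential. The next statement adapts the example of Robins and Ritov (1997).

**Proposition 3.** *In Example 2 without covariates, weaken Assumption 1 to $S(a)\le S(z)$ for $a$ in the lower half and $z$ in the upper half. Then $\mu$ is still identified, and both working models are correct. Yet if $J$ is finite and $J/n^2\to\infty$, no estimator is uniformly consistent under Assumptions 2 and 3 with $\kappa\ge6$.*

## 5 Discussion

Monotonicity allows doubly robust inference with any number of arms, and the remaining restriction on the number of regressors has the optimal exponent.

The results have several limits.

- They concern logistic and linear working models with sub-Gaussian tails, whereas Tong et al. (2024) allow general parametric models when $J$ is fixed. Linearity of the outcome model is used in the pooling argument.
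- When $J$ grows, Assumption 3(d) excludes an estimand attached to a single arm of vanishing probability.
- We do not determine the factor $n^{o(1)}$ in Corollary 1, or the rate on the boundary $x+y=1$, $x\ge1/2$.
- The constants are not optimized, and we have not studied performance in small samples.

# Supplementary Material

## S1 Summary

Section S2 proves the results of Section 3. Lemmas 1–3 treat the population fits, the pooling bias and the preliminary estimates. Lemmas 4–6 treat the trees and their sum over pairs of pools. Section S3 proves the results of Section 4.

The estimator is invariant under invertible linear maps of $B$, so we take $\Sigma=I$ in Section S2. Constants $C$ depend only on $\kappa$ and may change between appearances, and $\eta_0$ is chosen small relative to them. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, $\|\cdot\|$ for the operator norm, and $E_j$ for expectation given $U\in I_j$. Put
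$$D=d+\log n,\qquad\delta^2=D/(nh),\qquad\text{so that}\qquad K\delta^2\le C\eta,\quad (Nh)^{-1}\le C\eta/D .$$
Assumption 3(a) gives the standard bounds (Vershynin, 2018)
$$\|v^\top B\|_\nu\le C\sqrt\nu\,|v|,\qquad\big\||B|\big\|_\nu\le C\sqrt{d+\nu},\qquad\big\|e^{|v^\top B|}\big\|_\nu\le2e^{C\nu|v|^2}.\tag{3}$$
They also hold under each $E_j$, because $U$ is independent of $\mathbf X$.

## S2 Proof of the main results

### S2.1 Proof of Proposition 1

The indicator of the conditioning event is $S(A_1)-S(A_0)$. For $a\le z$, Assumptions 1 and 2 give $E\{S(a)Y(z)\}=E\{S(a)m_z\}=E(p_am_z)$. Integration over $Q$ proves identification.

Take a submodel with bounded scores $l_1,l_2,l_3$ for the laws of $\mathbf X$, of $S$ given $(Z,\mathbf X)$, and of $Y$ given $(S=1,Z,\mathbf X)$. Along it,
$$\dot p_z=E\{(S-p_z)l_2\mid Z=z,\mathbf X\},\qquad p_z\dot m_z=E\{S(Y-m_z)l_3\mid Z=z,\mathbf X\}.$$
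Differentiating $\iint q\,E\{p_a(m_z-\mu)\}\,d\pi\,d\pi=0$ gives $\dot\mu=E\{\Psi^{\rm eff}(l_1+l_2+l_3)\}$. The three terms of $\Psi^{\rm eff}$ are square integrable, since $|w_z|\le\kappa$. Each lies in the closure of one of the three score spaces, so $\Psi^{\rm eff}$ is the canonical gradient. ∎

### S2.2 Pooling bias and preliminary fits

**Lemma 1.** *The root $\tilde\beta$ exists, is unique, and satisfies $|\tilde\beta|\le C$. Under $\mathcal M_p$, also $|\alpha_u|\le C$. On any ball of fixed radius about zero, the eigenvalues of $H(\beta)$ lie in $[1/C,1]$.*

*Proof.* Let $t=\alpha^\top B$ and $p=p_u$. Hölder's inequality gives
$$|\alpha|^2/\kappa\le E\{p(1-p)t^2\}\le[E\{p(1-p)|t|\}]^{2/3}(Et^4)^{1/3}.$$
The logistic risk at dose $u$ is therefore at least $E\{p(1-p)|t|\}\ge|\alpha|/C$, and it equals $\log2$ at zero. The same holds after averaging over a pool. Hence minimizers exist and are bounded.

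For bounded $\alpha$ and unit $v$, the Paley–Zygmund inequality for $(v^\top B)^2$ and Markov's inequality for $|\alpha^\top B|$ give
$$E\big[\sigma'(\alpha^\top B)\min\{(v^\top B)^2,1\}\big]\ge1/C.\tag{4}$$
This bounds the two logistic blocks of $H$ from below. The third block is $E_k(SBB^\top)\succeq I/\kappa$. Finally, $|E_k(SY_jB)|\le C$, which bounds $\tilde\beta_3$. ∎

**Lemma 2** (*Pooling bias*). *Under either working model, $|\sum_{j,k}\ell_j\ell_k\Theta_{jk}-\theta|\le b_h$ when $C_0$ is large enough.*

*Proof.* Let $\bar p_j(\mathbf X)$ be the average of $p_u(\mathbf X)$ over $I_j$, and let $o_j(\mathbf X)$ be its oscillation there. Monotonicity gives $\sum_jo_j\le1$. Put
$$\nu=2+\sqrt{\log(1/h)},\qquad\varepsilon_j=e^{C\nu}(Eo_j)^{1-1/\nu}.$$
By Hölder's inequality, $E(o_j|\xi|)\le\varepsilon_j$ whenever $\|\xi\|_\nu\le e^{C\nu}$. By (3) and Lemma 1, this applies to every multiplier $\xi$ below. Jensen's inequality gives
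$$\sum_j\ell_j\varepsilon_j\le e^{C\nu}(2h)^{1-1/\nu}\le h\exp\{C\sqrt{\log(1/h)}\}.\tag{5}$$
For a pure partition, every $\varepsilon_j$ is zero. It thus suffices to bound the error of each pair by $C(\varepsilon_j+\varepsilon_k)$.

Write $\operatorname{av}_a$ and $\operatorname{av}_u$ for averages over $a\in I_j$ and $u\in I_k$. The target of the pair is $\operatorname{av}_a\operatorname{av}_uq(a,u)E(p_am_u)$. It differs by at most $C\varepsilon_j$ from $\theta'=\operatorname{av}_u\bar q_j(u)E(\bar p_jm_u)$. Evaluate $t$ at $\tilde\beta$, and put $w=\sigma(t_1)/\sigma(t_2)$ and $R_u=\bar q_j(u)m_u-t_3$. Then
$$\Theta_{jk}-\theta'=\operatorname{av}_uE\{(p_uw-\bar p_j)R_u\}.\tag{6}$$

*Suppose $\mathcal M_p$ holds.* For $a\in I_j$, the score equation gives
$$E[B\{\sigma(t_1)-\sigma(\alpha_a^\top B)\}]=E\{B(\bar p_j-p_a)\}.$$
The right side has norm at most $\varepsilon_j$. Lemma 1, and the same argument for pool $k$, yield
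$$\sup_{a\in I_j}|\tilde\beta_1-\alpha_a|\le C\varepsilon_j,\qquad\sup_{u\in I_k}|\tilde\beta_2-\alpha_u|\le C\varepsilon_k.\tag{7}$$
Now $p_uw-\bar p_j=w\{p_u-\sigma(t_2)\}+\{\sigma(t_1)-\bar p_j\}$ has $L_2$ norm at most $C(\varepsilon_j+\varepsilon_k)$. Since $\|R_u\|_2\le C$, this bounds (6).

*Suppose $\mathcal M_m$ holds.* Then $\bar R=\operatorname{av}_uR_u$ is linear in $B$. The normal equation $\operatorname{av}_uE(p_uBR_u)=0$ can be written as
$$E(\bar p_kB\bar R)=-\operatorname{av}_uE\{(p_u-\bar p_k)BR_u\}.$$
Hence $\|\bar R\|_2\le C\varepsilon_k$. The right side of (6) equals
$$E\{(\bar p_kw-\bar p_j)\bar R\}+\operatorname{av}_uE\{(p_u-\bar p_k)wR_u\},$$
and both terms are at most $C\varepsilon_k$ in absolute value. ∎

**Lemma 3** (*Preliminary fits*). *With probability at least $1-C/n$, for all pairs $(j,k)$,*
$$|\hat\beta-\tilde\beta|\le C\delta,\qquad\|\hat\Omega\|\le C,\qquad\|I-\hat\Omega H(\hat\beta)\|\le C\delta .$$

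*Proof.* Suppose $E_j|\xi|^\nu\le C^\nu\nu!$ for all positive integers $\nu$. Then $E|W_j\xi|^\nu\le h^{1-\nu}C^\nu\nu!$. For any fixed $C_1$, Bernstein's inequality puts a fold average of $W_j\xi$ within $C\delta$ of its mean, except with probability $2e^{-C_1D}$.

Take a union bound over the at most $n^2$ pairs and over a net of the unit sphere with fixed mesh, which has $e^{O(d)}$ points. We obtain $|\mathbb P^{(1)}\mathbf s(\tilde\beta)|\le C\delta$. The matrices $\mathbb P^{(1)}(W_jBB^\top)$ and $\mathbb P^{(1)}(W_kSBB^\top)$ are also within $C\delta$ of their means. This proves the bound for $\hat\beta_3$.

For the logistic fit, put
$$L(v)=\mathbb P^{(1)}\big[W_j\sigma'(\tilde\beta_1^\top B)\min\{(v^\top B)^2,1\}\big].$$
By (4) and Bernstein's inequality, $L\ge1/C$ on the net. The bound on the Gram matrix makes $L^{1/2}$ a $C$-Lipschitz function. Taking the mesh small enough therefore gives $L\ge1/C$ on the whole sphere.

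For real $t,y$ and $0<\rho\le1$, the inequality $\sigma'(t+y)\ge\sigma'(t)e^{-|y|}$ implies
$$y\{\sigma(t+\rho y)-\sigma(t)\}\ge e^{-1}\rho\,\sigma'(t)\min(y^2,1).$$
The outward derivative of the empirical logistic risk at $\tilde\beta_1+\rho v$ is thus at least $\rho/C-C\delta$. It is positive when $\rho$ is a large multiple of $\delta$. By convexity the minimizer lies within that radius. The same holds for $\hat\beta_2$.

Finally, condition on the first fold. The same net argument puts $-\mathbb P^{(2)}\nabla\mathbf s(\hat\beta)$ within $C\delta$ of $H(\hat\beta)$, and Lemma 1 completes the proof. ∎

### S2.3 The tree expansion

In this subsection we condition on the first two folds and work on the event of Lemma 3.

We have $|\sigma(t)|\le1$ for complex $t$ with $|\operatorname{Im}t|\le1$. Cauchy's estimate on a unit polydisc in $(t_1,t_2,t_3)$ therefore gives, for every $c\ge0$,
$$\frac1{c!}\big|\nabla^c\phi(\beta)[x_1,\ldots,x_c]\big|\le(W_j+W_k)\,\mathcal E\prod_{l=1}^c|\mathbf Bx_l|_1,\qquad\mathcal E=C(1+|SY|)\,e^{|\mathbf B\beta|_1}.\tag{8}$$
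The same bound holds for $v^\top\mathbf s$, with $\mathcal E$ multiplied by $|\mathbf Bv|_1$. For bounded $\beta$ and $v$, every fixed moment of these envelopes is bounded under $E_j$ and $E_k$.

For a random vector $\xi\in\mathbb R^{3d}$, define
$$\langle\xi\rangle=\sqrt K\,|E\xi|+\sqrt D\,\|\operatorname{Cov}\xi\|^{1/2}.$$

**Lemma 4** (*One node*). *Let $c\le K$. Let $\xi_1,\ldots,\xi_c$ be independent of one another and of a block with empirical mean $\mathbb P_N$. Put $\Pi=\prod_l\langle\xi_l\rangle$. Then*
$$\big\langle\mathbb P_Nf_c[\xi_1,\ldots,\xi_c]\big\rangle\le\begin{cases}C\sqrt\eta\,\Pi,&c\le1,\\ C^c\,\Pi,&c\ge2.\end{cases}$$
*For $c\ge1$, the variable $\mathbb P_N\phi_c[\xi_1,\ldots,\xi_c]$ has mean at most $C^c\Pi$ in absolute value, and variance at most $C^c\Pi^2/D$.*

*Proof.* Let $\Lambda$ be $\phi_c$, or $v^\top f_c$ for a unit vector $v$, and let $\bar\Lambda$ be its population mean. With $B$ held fixed, put
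$$g_l(B)=\big(E_\xi|\mathbf B\xi_l|_1^2\big)^{1/2}\le|\mathbf BE\xi_l|_1+3|B|\,\|\operatorname{Cov}\xi_l\|^{1/2}.$$
By (3), $\|g_l\|_{4K}\le C\langle\xi_l\rangle$. For $i\in\{j,k\}$ and $\mathcal L\subseteq\{1,\ldots,c\}$, Hölder's inequality gives
$$E_i\Big(\mathcal E^2\prod_{l\in\mathcal L}g_l^2\Big)\le C^{c+1}\prod_{l\in\mathcal L}\langle\xi_l\rangle^2.\tag{9}$$

*Variance from the block.* The identity term in $f_1$ does not depend on the block. By (8), (9) and $W_i^2\le W_i/h$, the expected variance given the inputs is at most
$$C^{c+1}\Pi^2/(Nh)\le C^{c+1}\eta\,\Pi^2/D .$$

*Variance from the inputs.* The mean given the inputs is $\bar\Lambda[\xi_1,\ldots,\xi_c]$, which is linear in each $\xi_l$. Leave $f_1$ aside for the moment. By (8) and the Cauchy–Schwarz inequality, the gradient in $\xi_l$ has squared norm at most
$$C\sum_{i\in\{j,k\}}E_i\Big(\mathcal E^2\prod_{l'\ne l}|\mathbf B\xi_{l'}|_1^2\Big),\tag{10}$$
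where the inputs are held fixed. The Efron–Stein inequality and (9) bound the variance by
$$C^c\sum_l\|\operatorname{Cov}\xi_l\|\prod_{l'\ne l}\langle\xi_{l'}\rangle^2\le C^c\Pi^2/D.$$
For $f_1$, the population map is $I-\hat\Omega H(\hat\beta)$, and the bound is $C\delta^2\Pi^2/D$.

*Mean.* By independence, the mean is $\bar\Lambda[E\xi_1,\ldots,E\xi_c]$. For $c\ge1$, applying (9) and (10) to these constant inputs bounds it by
$$C^c|E\xi_1|\prod_{l>1}\langle\xi_l\rangle\le C^c\Pi/\sqrt K.$$
For $f_1$ we use instead the bound $C\delta\,\Pi/\sqrt K$. For $f_0$, the mean has norm $|\hat\Omega E\mathbf s(\hat\beta)|\le C\delta\le C\sqrt{\eta/K}$. Combining the three parts proves the lemma. ∎

**Lemma 5** (*One pair of pools*). *For every tree with $r$ nodes, $3\le r\le K$,*
$$\operatorname{Var}\hat T_{jk}(\tau)\le C^r\eta^{r/4}/(nh).$$
*Moreover, $|\sum_{|\tau|\le K}E\hat T_{jk}(\tau)-\Theta_{jk}|\le1/n$.*

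*Proof.* Consider a tree with $r\ge2$ nodes, and let $r_0$ count its non-root nodes with at most one child. There are fewer branching nodes than leaves, so $r-1\le2r_0-1$. The numbers of children sum to $r-1$.

For one assignment of blocks, disjoint subtrees are independent. Repeated use of Lemma 4 bounds the absolute mean of the root's output by $C^r\eta^{r_0/2}\le(C\eta^{1/4})^r$, and its variance by $C^r\eta^{r_0}/D$.

The average over assignments is a U-statistic of order $r$ in $K$ independent blocks. Its variance is at most $r/K$ times that of its kernel (Hoeffding, 1948). Since $\eta/D\le K/(nh)$, the variance is at most $C^r\eta^{r_0-1}/(nh)$. If $r\ge3$, then $r_0\ge\max(2,r/2)$, so $r_0-1\ge r/4$. This proves the first claim.

For the second, use the norm $|x|_*=\sqrt K|x|$ and the polynomials
$$\mathcal F(x)=\sum_{c\le K}Ef_c[x,\ldots,x],\qquad\mathcal G(x)=\sum_{c\le K}E\phi_c[x,\ldots,x].$$
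Apply Lemma 4 to constant inputs. On any ball $|x|_*\le C\sqrt\eta$, with $\eta_0$ small enough, $\mathcal F$ is $\tfrac12$-Lipschitz and $\mathcal G$ is $C$-Lipschitz.

Consider all finite trees with at most $K$ children per node, and evaluate every node, including the root, by $Ef_c$. There are at most $4^r$ trees with $r$ nodes. Each has at least $(r+1)/2$ nodes with at most one child, so its output has norm at most $C^r\eta^{(r+1)/4}$. The outputs therefore sum absolutely to a vector $x^*$ with $|x^*|_*\le C\sqrt\eta$.

Grouping trees by the number of children of the root gives $x^*=\mathcal F(x^*)$. Likewise, $\mathcal G(x^*)$ is the sum over the same trees with $E\phi_c$ at the root. Bounding the trees with more than $K$ nodes gives
$$\Big|\mathcal G(x^*)-\sum_{|\tau|\le K}E\hat T_{jk}(\tau)\Big|\le(C\eta^{1/4})^{K}.$$

Now let $\Delta=\tilde\beta-\hat\beta$, so that $\Delta=Ef(\Delta)$ and $|\Delta|_*\le C\sqrt\eta$. Taylor's formula with integral remainder, (8) and (3) give
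$$|\Delta-\mathcal F(\Delta)|_*+|\Theta_{jk}-\mathcal G(\Delta)|\le C\sqrt K\,\big\||\mathbf B\Delta|_1\big\|_{2K+2}^{K+1}\le(C\sqrt\eta)^{K+1}.$$
The Lipschitz bound for $\mathcal F$ gives $|\Delta-x^*|_*\le2|\Delta-\mathcal F(\Delta)|_*$. The total error is therefore at most $(C\eta^{1/4})^K\le e^{-K}\le1/n$. ∎

The next lemma recovers the factor $h$ that was lost by working within pools.

**Lemma 6** (*Summing over pairs*). *Suppose each $R_{jk}$ is a sum of square-integrable functions of at most $r$ units. Suppose also that $R_{jk}$ is unchanged when a unit with rank outside $I_j\cup I_k$ is replaced by another such unit. Then*
$$\operatorname{Var}\Big(\sum_{j,k}\ell_j\ell_kR_{jk}\Big)\le8hr\max_{j,k}\operatorname{Var}R_{jk}.$$

*Proof.* Let $\partial_i$ denote the change when unit $i$ is replaced by an independent copy. Only pairs involving its old or new pool are affected, and their total weight is at most $8h$. By the Cauchy–Schwarz inequality,
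$$\Big(\sum_{j,k}\ell_j\ell_k\,\partial_iR_{jk}\Big)^2\le8h\sum_{j,k}\ell_j\ell_k(\partial_iR_{jk})^2.$$
Apply the Efron–Stein inequality. The Hoeffding decomposition of $R_{jk}$ has degree at most $r$, so $\frac12\sum_iE(\partial_iR_{jk})^2\le r\operatorname{Var}R_{jk}$. ∎

### S2.4 Proof of Theorem 1

Keep the conditioning of Section S2.3. By Lemmas 2 and 5 and $E\chi=0$, the mean of (1) is within $b_h+1/n$ of $\theta$.

*Trees with at least three nodes.* Each $\hat T_{jk}(\tau)$ satisfies the hypotheses of Lemma 6 with $r=|\tau|$. Their total contribution to (1) has standard deviation at most
$$\sum_{r\ge3}4^r\big(8rC^r\eta^{r/4}/n\big)^{1/2}\le C\eta^{3/8}n^{-1/2}.$$

*The two-node tree.* Its value is the average of $\hat\Gamma_l^\top\hat\Omega\,\hat{\mathbf s}_{l'}$ over distinct blocks $l,l'$. Here $\hat\Gamma_l$ and $\hat{\mathbf s}_l$ are block means of $\nabla\phi(\hat\beta)$ and $\mathbf s(\hat\beta)$. By (8), their covariance matrices have norm at most $C/(Nh)$. After centering, the value is
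$$\Gamma(\hat\beta)^\top\hat\Omega\,(\mathbb P^{(3)}-E)\mathbf s(\hat\beta)+(\mathbb P^{(3)}-E)\nabla\phi(\hat\beta)^\top Ef_0+\text{a degenerate U-statistic}.$$
The second term has variance at most $C\delta^2/(nh)$. The third has variance at most $Cd/(KNh)^2\le C\delta^2/(nh)$. By Lemma 6, these two terms contribute $O_p(\delta n^{-1/2})$ to (1).

*The linear terms.* What remains is $(\mathbb P^{(3)}-E)\check\Phi$, where $\check\Phi$ is (2) with $\hat\beta$ and $\hat\Omega$ in place of $\tilde\beta$ and $H^{-1}$. For any functions $F_{jk},F'_{jk},F''_{jk}$ and any $\nu\ge1$, Jensen's inequality gives
$$\Big\|\sum_{j,k}\ell_j\ell_k(W_jF_{jk}+W_kF'_{jk}+F''_{jk})\Big\|_\nu^\nu\le3^\nu\sum_{j,k}\ell_j\ell_k\big(E_j|F_{jk}|^\nu+E_k|F'_{jk}|^\nu+E|F''_{jk}|^\nu\big).\tag{11}$$
By (8), $\Gamma$ and $H$ are bounded and Lipschitz on bounded sets. By (3), the coefficients of $W_j$, $W_k$ and $1$ in $\phi$, $\chi$ and $v^\top\mathbf s$ are bounded and Lipschitz in $\beta$ in the corresponding $L_4$ norms. Lemma 3 and (11) now give $\|\Phi\|_4\le C$ and $\|\check\Phi-\Phi\|_2\le C\delta$.

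Apply Chebyshev's inequality, remove the conditioning, and average the three orderings. This yields
$$\hat\theta-\theta=(\mathbb P_n-E)\Phi+O_p(\eta^{3/8}n^{-1/2}+b_h).$$
The same expansion holds for $\hat e$, since $Y\equiv1$ satisfies $\mathcal M_m$. The theorem follows from $\hat\mu-\mu=(\hat\theta-\mu\hat e)/\hat e$, together with $|\mu|\le C$, $e_Q\ge1/\kappa$ and $n^{-1/2}\le\eta^{3/8}$. ∎

### S2.5 Proof of Theorem 2 and Proposition 2

In both cases, $\eta\to0$ and $\sqrt n\,b_h\to0$. Theorem 1 and Lyapunov's theorem give the expansion and the normal limit.

Suppose both models hold. Since $\Phi$ is linear in the outcome, we may replace $Y$ by $Y-\mu$ and assume $\mu=0$. Let
$$\omega_{jk}^2=\operatorname{av}_a\operatorname{av}_u\|M(a,u)-\bar M_{jk}\|_2^2,\qquad\varepsilon_{jk}=\min(\varepsilon_j+\varepsilon_k,1).$$
Each $M(a,u)$ is linear in $B$. The normal equation therefore gives $\|t_3-\bar M_{jk}\|_2\le C\omega_{jk}$, and (3) gives
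$$\operatorname{av}_a\operatorname{av}_u\|M(a,u)-t_3\|_4^2\le C\omega_{jk}^2.\tag{12}$$

The first two blocks of $\Gamma(\tilde\beta)$ contain the residual $Y_j-t_3$, whose conditional mean is $\operatorname{av}_aM(a,U)-t_3$. Their norms are thus at most $C\omega_{jk}$. The third block is $E\{(\bar p_j-\bar p_kw)B\}$, whose norm is at most $C\varepsilon_{jk}$ by (7).

Next, $e_Q\Psi^{\rm eff}$ has the form in (11), with
$$F_{jk}=(S-p_U)\operatorname{av}_uM(U,u),\quad F'_{jk}=\operatorname{av}_a\frac{p_a}{p_U}S\{q(a,U)Y-M(a,U)\},\quad F''_{jk}=\operatorname{av}_a\operatorname{av}_up_aM(a,u).$$
The corresponding coefficients of $\phi+\chi$ are
$$\{S-\sigma(t_1)\}t_3,\qquad\operatorname{av}_awS\{q(a,U)Y-t_3\},\qquad\sigma(t_1)t_3.$$
By (3), (7) and (12), each difference has $L_2$ norm at most $C(\varepsilon_{jk}+\omega_{jk})$ under the relevant conditional law. Now (5) and (11) give
$$\|\Psi-\Psi^{\rm eff}\|_2^2\le C(b_h+\omega_h^2).$$

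For a pure partition, $M$ is constant on each $I_j\times I_k$, so $\omega_h=0$. If $M$ does not depend on $n$, it is a fixed square-integrable function from the unit square into $L_2(\mathbf X)$. Its cell averages converge to it as $h\to0$, by approximation with continuous functions. This proves Theorem 2.

Given the first fold, and on the event that $\hat\beta$ is bounded, (8) gives $E|\mathbb P^{(2)}\nabla\phi(\hat\beta)-\Gamma(\hat\beta)|^2\le C\delta^2$. Markov's inequality, Lemma 3 and (11) then give $\|\hat\Phi-\Phi\|_2=O_p(\delta)$, and likewise for $\hat\Phi^1$. The third fold is independent of these fitted functions, $\Phi$ and $\Phi^1$ have bounded fourth moments, and $\hat\mu$ and $\hat e$ are consistent. Proposition 2 follows. ∎

## S3 Proof of the lower bounds

### S3.1 Proof of Theorem 3

We hide a direction in the covariates of a narrow range of doses. Hiding a direction by matching Gaussian moments is an idea of Diakonikolas et al. (2017).

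*Construction.* Since $dn^{-1-\epsilon}\ge1/J$, there is a set $\mathcal Z$ of highest doses with
$$\lambda=\pi(\mathcal Z)\in[dn^{-1-\epsilon},\,2dn^{-1-\epsilon}].$$
For large $n$ it lies in the upper half. Put $R=2\sqrt{\log n}$ and $L=\lceil16/\epsilon\rceil$. Let $\varphi$ be the standard normal density and $\mathsf P_L$ the Legendre polynomial of degree $L$. Define
$$g(t)=\varphi(1)\,\mathsf P_L(t)\,\mathbf 1(|t|\le1)/\varphi(t).$$
Then $|g|\le1$, and $g$ is orthogonal under $N(0,1)$ to all polynomials of degree less than $L$.

For a unit vector $v\in\mathbb R^{d-1}$, define $\bar P_v^\pm$ as follows. Let $\mathbf X\sim N(0,I)$, $B=(1,\mathbf X)$ and $T=v^\top\mathbf X$. Let the outcome be binary, with
$$(p_z,m_z)=\begin{cases}\big(\sigma(-1),\ \tfrac12\big),&z\notin\mathcal Z,\\[4pt]\Big(\sigma(T/R),\ \dfrac12\pm\dfrac{g(T)}{8\sigma(T/R)}\Big),&z\in\mathcal Z.\end{cases}$$
Here $m_z\in[0,1]$, because $\sigma(-1)>1/4$. Let $P_v^\pm$ be this law conditioned on $|T|\le R$. Conditioning changes the law of the whole sample by at most $2ne^{-R^2/2}=2/n$ in total variation.

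Under $P_v^\pm$, the survival probability is logistic, nondecreasing in the dose, and contained in $[\sigma(-1),\sigma(1)]$. Set $S(z)=\mathbf 1(\xi\le p_z)$ and $Y(z)=\mathbf 1(\xi'\le m_z)$ for independent uniform variables $\xi,\xi'$. Then Assumptions 1 and 2 hold. In a basis containing $v$, the covariates are independent centered normal or truncated normal variables with variances bounded below. Hence $P_v^\pm\in\mathcal P_\kappa$ for a universal $\kappa$.

*Separation.* Survival is constant in the lower half, so $\mu$ is the average of $Em_z$ over the upper half. Thus $\mu(P_v^\pm)=\frac12\pm\zeta$, where
$$\zeta=\frac{\lambda\,\varphi(1)}{4\Pr\{|N(0,1)|\le R\}}\int_{-1}^1\mathsf P_L(t)\,(1+e^{-t/R})\,dt$$
does not depend on $v$. By Rodrigues' formula, the integral has absolute value
$$\frac{R^{-L}}{2^LL!}\int_{-1}^1(1-t^2)^Le^{-t/R}\,dt .$$
Since $L$ is fixed, $|\zeta|>n^{-2\epsilon}d/n$ for large $n$.

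*Indistinguishability.* Let $P_0$ agree with $\bar P_v^\pm$, except that $p_z=m_z=1/2$ on $\mathcal Z$. The likelihood ratio $d\bar P_v^\pm/dP_0$ equals one off $\mathcal Z$ and is at most 4 on it. Its second moment under $P_0$ is therefore at most $1+3\lambda$. Also,
$$\frac{d(\bar P_v^+-\bar P_v^-)}{dP_0}=\mathbf 1(Z\in\mathcal Z)\,S(2Y-1)\,g(v^\top\mathbf X).\tag{13}$$

Draw $v$ uniformly from the sphere. Let $\mathbb M_i$ be the law of the sample when the first $i$ units follow $\bar P_v^+$ and the others follow $\bar P_v^-$. Under $\mathbb M_i$ and $\mathbb M_{i-1}$, the vector $v$ and the units other than $i$ have the same joint law. Let $v'$ be a fresh draw from the posterior of $v$ given those units. By (13) and the Cauchy–Schwarz inequality,
$$\operatorname{TV}(\mathbb M_i,\mathbb M_{i-1})^2\le E\{g(v^\top\mathbf X)\,g(v'^\top\mathbf X)\}\le E|v^\top v'|^L,$$
where $\mathbf X\sim N(0,I)$ is independent of $(v,v')$. The last step uses the Hermite expansion of $g$, which starts at degree $L$ or higher.

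If those $n-1$ units were drawn from $P_0$ instead, with the same rule for drawing $v'$, then $v$ and $v'$ would be independent. In that case $\Pr(|v^\top v'|>\rho)\le2e^{-(d-1)\rho^2/2}$. Changing measure and applying the Cauchy–Schwarz inequality gives, under the actual law,
$$\Pr(|v^\top v'|>\rho)\le\big\{2(1+3\lambda)^n\,e^{-(d-1)\rho^2/2}\big\}^{1/2}.$$

Take $\rho=n^{-\epsilon/4}$. Since $n\lambda\le2dn^{-\epsilon}$ and $d\ge n^\epsilon$, this probability is at most $\exp(-n^{\epsilon/2}/8)$ for large $n$. Hence $E|v^\top v'|^L\le2n^{-4}$. Summing over $i$ gives $\operatorname{TV}(\mathbb M_n,\mathbb M_0)\le\sqrt2/n$.

The mixtures over $v$ of $(P_v^+)^n$ and of $(P_v^-)^n$ are thus at total variation distance $O(1/n)$, while their estimands differ by $2|\zeta|$. An estimator with error below $|\zeta|$ would distinguish them, which proves the theorem. ∎

### S3.2 Proof of Corollary 1

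Theorem 2 gives the rate $n^{-1/2}$, by case (i) if $x<1/2$ and by case (ii) if $x+y<1$. No faster rate is possible, because $\mathcal P_\kappa$ contains the model with constant survival and a Bernoulli outcome of unknown constant mean.

Suppose $x\ge1/2$ and $x+y>1$. Theorem 1 with $h=D\log n/(\eta_0n)$ gives the upper bound. Theorem 3 applies for every sufficiently small $\epsilon$ and gives the lower bound. ∎

### S3.3 Proof of Proposition 3

The identification argument in Section S2.1 uses only $S(A_1)\le S(A)$ in this example. Without covariates, both working models are saturated.

Let $(p_z,m_z)=(1/4,1/2)$ in the lower half. In the upper half, draw the $p_z$ independently and uniformly from $\{1/3,2/3\}$. Take binary outcomes there, with $m_z=1/2$ under one prior and $m_z=1/(4p_z)$ under the other. Construct the potential outcomes as in Section S3.1.

Under both priors, $Ep_z=1/2$ and $E(p_zm_z)=1/4$ in the upper half. The two laws of the data therefore coincide on the event that no arm receives two units. This event has probability at least $1-n^2/J\to1$. However, $\mu=1/2$ under the first prior, and $\mu\to9/16$ in probability under the second. ∎
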